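# Lossy Distance-Shell Tomography on Spiders: Quasi-Polynomial Sampling for Few Legs and Bounded Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor at the hub of a spider counts targets by hop distance. Relays survive independently with a known probability $0<p<1$, and failed relays are bypassed. Each report is therefore the coordinatewise sum of independent deletion traces, one from each leg. For two legs of length $n$, Rudolph recovered the legs from the mean and covariance, using $\exp(O(n))$ rounds at fixed $p$ and bounded counts. He asked whether quasi-polynomially many rounds suffice.

We prove that they do. More generally, for $n\ge3$, any $r$ legs with counts at most $h$ can be recovered up to permutation, with probability at least $1-\delta$, from $\lceil\exp((rh\log n/(p(1-p)))^{C})\log(2/\delta)\rceil$ rounds, where $C$ is absolute. This bounds rounds, not running time. A positive power of $rh$ in the exponent is necessary. We also prove that, for every known $0<p<1$, the joint moments through order $2r$ determine $r$ legs of any length with arbitrary nonnegative integer counts. No order below $\sqrt{2r}-1/2$ has this property.

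## 1 Introduction

In lossy distance-shell tomography [1], a fixed integer population sits on the relays of a rooted tree. Each round removes a random set of relays and contracts the routes through them. The root then learns the number of audible targets at each hop. On a single leg this is the deletion channel. On several legs the traces are added, and the report does not say which leg supplied which target.

Rudolph [1, Theorem 5.4] proved that the mean and covariance determine two legs up to exchange. His estimator uses

$$2000\,h^4p^{-2n}(1-p)^{-1}\log(4n^2/\delta)$$

rounds for length $n$ and counts at most $h$. A single leg needs only quasi-polynomially many rounds at fixed $p$ [2–4]. Problem 9.2 of [1] asks whether two legs behave likewise, or whether adding their traces makes $\exp(n^{\Omega(1)})$ rounds necessary. Our main result settles this in favour of a quasi-polynomial bound, for bounded counts and any fixed number of legs.

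**Results.** Throughout, $p\in(0,1)$ is known, $q=1-p$, and recovery is up to permutation of the legs.

(i) *Round complexity* (Theorem 6.1). For $n\ge3$, a population of $r$ legs of length $n$ with counts at most $h$ is recovered with probability at least $1-\delta$ from

$$\left\lceil \exp\!\left(\Big(\frac{rh\log n}{pq}\Big)^{C}\right)\log\frac2\delta\right\rceil$$

rounds. At fixed confidence this is quasi-polynomial whenever $r$, $h$ and $1/(pq)$ are polylogarithmic in $n$.

(ii) *Transfer from one leg to many* (Theorem 5.1). Suppose any two distinct legs in this class have report marginals at distance at least $e^{-m}$ on some set of at most $m$ hops. Then the same holds for populations of $r$ legs, with $m$ replaced by a polynomial in $m,r,h,\log n$ and $1/(pq)$.

(iii) *Moment order* (Theorem 3.2). Let $j(r)$ be the least moment order that identifies $r$ legs for all lengths, all nonnegative integer counts and all $0<p<1$. Then

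$$\sqrt{2r}-\tfrac12\le j(r)\le 2r .$$

Finiteness of $j(r)$ for $r\ge3$ was asked in [1, Problem 9.4], where the lower bound was logarithmic. At $r=2$, the value $j(2)=2$ from [1] is sharper than our upper bound.

(iv) *Many legs and large counts* (Proposition 6.3). For each fixed $p$, there are infinitely many pairs $(r,h)$ for which recovery needs $\exp(\Omega_p((rh)^{1/21}))$ rounds, even on legs of length one.

**The late-hop mechanism.** The generating polynomial of the report is a product $\prod_xG_x$ over the legs. We examine a hop $k$ so late that a leg is rarely heard there. After rescaling the variable of that hop, each factor is close to $G_x+wA_x$, where $A_x$ describes the event that leg $x$ reports one particular count at $k$. Setting $w=-G_u/A_u$ annihilates any product containing the leg $u$. Two populations with nearly equal laws must therefore contain legs $u,v$, one from each, with

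$$A_uG_v\approx A_vG_u .$$

Being heard late has nearly the same effect as raising the survival probability. The relation thus says that $G_u/G_v$ does not respond to a small change of that probability. A change of survival probability can also be produced by randomly spreading out the variables of $G$. It follows that $G_u/G_v$ is almost harmonic for an absorbing Markov chain, and hence almost equal to $1$. One-leg separation then forces $u=v$.

**Scope and prior work.** The model, the two-leg theorem and the questions answered here come from [1]. Section 3 extends the deepest-entry argument of that paper from covariances to higher cumulants. Our estimator is an exhaustive search, and we have not optimized $C$. The estimator of [1] runs in time polynomial in its number of rounds and depends better on $h$. We do not improve the sharp bound of [1] at the designed probability $p=2n/(2n+1)$.

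**Deletion traces and population recovery.** Burudgunte, Valiant and Wang [2] proved that two distinct binary words differ by an inverse quasi-polynomial amount in a trace moment of polylogarithmic order. Sharper sample bounds and a quasi-polynomial-time decoder appear in [3, 4]. We need the low-order form of this fact, and a sample bound alone does not supply it. Section 4 therefore includes a proof, for which no novelty is claimed. Its passage through scales, its use of the first discrepancy, and its phase test in the spirit of [6] follow [2]. Anchoring at the latest index and masking with a concentrated spectrum are the devices named in the title of [3]. The closing generating-function identity is a multivariate form of the one in [7, 8]; see also [9].

In population recovery [10, 11], each sample is a trace of one randomly chosen word. In tree trace reconstruction [12], the branches remain visible. Neither observation is available at our hub.

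**Factorization and moment matching.** Independent summands are often recovered by factoring a generating function; see [13] for Bernoulli inputs to an adder channel. Our elimination step uses Mahler's inequality [14]. The lower bounds use the classical pigeonhole construction for the Prouhet–Tarry–Escott problem [15] and the standard method of moment matching; compare [16, Proposition 14].

## 2 Superimposed hop-count reports

We write $[n]=\{1,\dots,n\}$, use $[E]$ for the indicator of an event, and denote the imaginary unit by $\mathrm i$.

**Definition 2.1** (Spider report). A *leg word* is a vector $x\in\mathbb N^n$, extended by $x_i=0$ for $i>n$. Relays $1,2,\dots$ survive independently with probability $p$. Let $X_1<X_2<\cdots$ be the survivors, and put $X_0=0$. The report of the leg is $R^x(k)=x_{X_k}$. A *population* is a multiset $\mathcal U$ of $r$ leg words. Its report $R^{\mathcal U}$ is the sum of independent reports of its legs.

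This is the plain report of [1, Definition 2.1] at a spider hub. Zero words are allowed, and $r=2$ is the interior path sensor.

The *support* of a sequence $t=(t_k)_{k\ge1}$ is $\{k:t_k\ne1\}$. For finitely supported $t$, put $t^R=\prod_kt_k^{R(k)}$ and

$$G_x(t)=\mathbb E\,t^{R^x},\qquad G_{\mathcal U}(t)=\mathbb E\,t^{R^{\mathcal U}}=\prod_{x\in\mathcal U}G_x(t).$$

For a finite set $I$ of hops, $G^I$ is the polynomial obtained by setting $t_k=1$ outside $I$. Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$. This norm is submultiplicative. The number $\|G^I_{\mathcal U}-G^I_{\mathcal V}\|$ is twice the total-variation distance between the two report marginals on $I$.

**Definition 2.2** (Separation). Populations $\mathcal U,\mathcal V$ are *$M$-separated* if $\|G^I_{\mathcal U}-G^I_{\mathcal V}\|\ge e^{-M}$ for some $I$ with $|I|\le M$. Single words are treated as one-leg populations.

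**Lemma 2.3** (Mahler [14]). *If $P=P_1\cdots P_b$ is a nonzero complex polynomial of degree $d_j$ in its $j$th variable, then*

$$\|P\|\ge2^{-\sum_jd_j}\prod_a\|P_a\| .$$

## 3 Recovery from finitely many moments

Moments and cumulants through a given order determine each other, and cumulants add over independent legs [17]. The main difficulty is that individual cumulants of survival indicators vanish at special values of $p$. The following lemma limits how often this happens. Put $\Lambda(\lambda)=\log(1+e^\lambda)$.

**Lemma 3.1** (Nonvanishing derivatives). *Let $H=\sum_{i=1}^db_i\Lambda^{(i)}$ with real coefficients, $d\ge1$ and $b_d\ne0$. For every real $\lambda_0$ and integer $s\ge1$, at least $s$ of the numbers $H^{(j)}(\lambda_0)$ with $1\le j\le s(d+1)-1$ are nonzero.*

*Proof.* The function $P=\Lambda'$ maps $\mathbb R$ diffeomorphically onto $(0,1)$ and satisfies $P'=P(1-P)$. For $j\ge1$, $H^{(j)}$ is therefore a polynomial in $P$ of degree exactly $d+j$, divisible by $P(1-P)$. It tends to zero at $\pm\infty$ and has at most $d+j-2$ real zeros, counted with multiplicity. Rolle's theorem gives it at least $j-1$ distinct real zeros.

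Consequently a zero of $H'$ has multiplicity at most $d-1$, and a zero of any $H^{(j)}$ has multiplicity at most $d$. One of the first $d$ derivatives at $\lambda_0$ is nonzero, and so is one of any $d+1$ consecutive derivatives. $\square$

**Theorem 3.2** (Moment order). *For every $0<p<1$ and all $n,r\ge1$, the joint moments of the report through order $2r$ determine a population of $r$ words in $\mathbb N^n$. If $k(k+1)/2<r$, two distinct populations with $r$ legs of length one have equal moments through order $k$. Hence $\sqrt{2r}-\frac12\le j(r)\le2r$.*

*Proof.* Let $\mathcal U\ne\mathcal V$. Cancelling their common words does not change differences of cumulants, so assume they have none. Let $\nu(x)$ be the multiplicity of $x$ in $\mathcal U$ minus its multiplicity in $\mathcal V$. Let $\ell$ be the deepest position occupied in a remaining word. For $c\ge1$, $d\ge0$ and $\mathbf k\in[\ell]^d$, put

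$$\beta_c(\mathbf k)=\sum_{x:\,x_\ell=c}\nu(x)\,x_{k_1}\cdots x_{k_d}.$$

Polynomials separate distinct words, so these numbers do not all vanish. Take the least $d$ for which some $\beta_c(\mathbf k)$ is nonzero. Among the corresponding tuples $\mathbf k$, fix one with largest coordinate sum. Minimality of $d$ gives $k_a<\ell$ for every $a$.

*Isolating one term.* Consider the joint cumulant at the hops $k_1,\dots,k_d$ together with $j\ge1$ copies of hop $\ell$. Expand it multilinearly using $R^x(k)=\sum_{i=k}^{\ell}x_i[X_k=i]$. After summing against $\nu$, the choice of $\mathbf k$ removes every term except $(i_1,\dots,i_d)=\mathbf k$. With $Z_k=[X_k=k]$, the cumulants of the two populations differ by

$$D_j\sum_c\beta_c(\mathbf k)\,c^j,\qquad D_j=\operatorname{cum}(Z_{k_1},\dots,Z_{k_d},\underbrace{Z_\ell,\dots,Z_\ell}_{j}).\tag{1}$$

Since $Z_\ell=1$ forces every $Z_{k_a}=1$,

$$\log\mathbb E\,e^{\sum_a\xi_aZ_{k_a}+\sigma Z_\ell}=\log M(\xi)+\Lambda(\lambda(\xi)+\sigma),$$

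where $M(\xi)=\mathbb E[(1-Z_\ell)e^{\sum_a\xi_aZ_{k_a}}]$ and $\lambda(\xi)=\ell\log p+\sum_a\xi_a-\log M(\xi)$. Moreover,

$$\partial_a\lambda(0)=\frac{1-p^{k_a}}{1-p^\ell}\ne0 .$$

*The case $d\ge1$.* By the chain rule, $D_j=H^{(j)}(\lambda(0))$ for a single function $H$ as in Lemma 3.1, with $b_d=\prod_a\partial_a\lambda(0)$. Let $s$ be the number of counts $c$ with $\beta_c(\mathbf k)\ne0$. The exponential sum in (1) has at most $s-1$ real zeros $j$. Thus some cumulant differs at an order no greater than $d+s(d+1)-1\le2sd$.

For each of these $s$ counts, the two sides have the same number $r_c$ of words with $x_\ell=c$, because $\beta_c$ vanishes in degree zero. Apply a linear form that is injective on these words. The two resulting multisets have equal power sums in all degrees below $d$. If $r_c<d$, Newton's identities would make them equal, contradicting $\beta_c(\mathbf k)\ne0$. Hence $sd\le r$, as required.

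*The case $d=0$.* Now $D_j=\Lambda^{(j)}(\lambda(0))$. Lemma 3.1 with $H=\Lambda'$ gives $r$ indices $j\le2r$ with $D_j\ne0$. The sum in (1) equals $j\int_0^\infty y^{j-1}g(y)\,dy$, where $g(y)=\sum_x\nu(x)[x_\ell>y]$.

The step function $g$ is nonzero, integer-valued and eventually zero, and its total variation is at most $2r$. It therefore has $S\le r-1$ sign changes. Suppose the integral vanished at $S+1$ of our indices. Choose a nonzero combination of the corresponding monomials that vanishes at the $S$ sign changes. By Descartes' rule these are its only positive zeros, and they are simple. Its product with $g$ has constant sign and cannot integrate to zero. So (1) is nonzero for some $j\le2r$.

*The lower bound.* There are at least $h^r/r!$ multisets of $r$ elements of $[h]$. Their power sums of degrees $1,\dots,k$ take at most $r^kh^{k(k+1)/2}$ joint values. If $k(k+1)/2<r$ and $h$ is large, two multisets share these values. On legs of length one, the $j$th cumulant is the $j$th power sum times a Bernoulli cumulant, so the moments agree through order $k$. The largest admissible $k$ satisfies $k+1\ge\sqrt{2r}-\frac12$. $\square$

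The pivots $D_j$ can be exponentially small in $\ell$. A quasi-polynomial round bound needs a different argument.

## 4 Few hops separate two single legs

**Proposition 4.1** (One-leg separation, after [2]). *There is an absolute constant $C_0$ such that, for $n\ge3$ and $0<p<1$, any two distinct words in $\mathbb N^n$ are $(2p^{-1}\log n)^{C_0}$-separated.*

Replacing every entry by the indicator of one suitable positive count reduces the claim to distinct binary words $x,y$. Let $d$ be the first position where they differ. Put

$$J=\lceil\log_{3/2}\log n\rceil,\qquad Q=4^J,\qquad \kappa=p/Q,\qquad\theta_0=(\kappa/100)^2,$$

and let $\Omega$ be the disc $\{\zeta:|\zeta|^2\le\kappa\operatorname{Re}\zeta\}$.

An *anchored statistic* $f$ of order $g$ is a rooted tree with $g$ nodes. Each edge carries a parameter in $\Omega$ and one of the relations $<,\le$. A placement assigns positions in $[n]$ to the nodes so that each child stands in the given relation to its parent. Its weight is the product of the entries of $x$ at all nodes, multiplied by $e^{-\zeta a}$ for every edge of parameter $\zeta$ and length $a$. Let $f_x(i)$ be the total weight of placements with the root at $i$.

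Then $\sum_i|f_x(i)|\le n^g$, and $f_x(i)=f_y(i)$ for $i<d$. The complex conjugate of $f$ is also an anchored statistic. Call $f$ a *$(\theta,L)$-witness* if

$$\Big|\sum_i(f_x(i)-f_y(i))e^{-\zeta(i-d)}\Big|\ge e^{-L}\quad\text{for some $\zeta$ with }\operatorname{Re}\zeta=\theta,\ |\operatorname{Im}\zeta|\le45\theta.\tag{2}$$

**Lemma 4.2** (One change of scale). *Let $1/n<\theta\le\theta_0$, $4g\le Q$ and $L\ge\log(2n^Q)$. Put $A=10^5$. A $(\theta,L)$-witness of order $g$ yields a $(\theta^{3/2},324AL)$-witness of order at most $4g$.*

*Proof.* Put $\theta'=\theta^{3/2}$, $\gamma=e^{-AL}$ and $T=6AL$. Let $\chi(\xi)=\mathbb P\{|\xi-Z|\le T\}$, where $Z$ is a centered Gaussian of variance $T$. Define

$$\hat f_x(\zeta)=\sum_if_x(i)\,\chi(\theta'(i-d))\,e^{-\zeta(i-d)},\qquad F=\hat f_x-\hat f_y .$$

*Most frequencies see the discrepancy.* If $0\le\theta'(i-d)\le T/2$, the mask is within $e^{-T/8}$ of $1$. For larger $i$ we have $e^{-\theta(i-d)}\le e^{-T/2}$. At the point $\zeta$ of (2), it follows that $|F(\zeta)|\ge e^{-L}-e^{L-T/8}\ge e^{-2L}$.

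Also $|F|\le e^L$ on the closed right half-plane. By subharmonicity, the Poisson integral at $\zeta$ of the nonnegative function $L-\log|F(\mathrm i\omega)|$ is at most $3L$. The Poisson kernel is at least $1/(7000\theta)$ on $[-\theta,\theta]$. Hence

$$E=\{\omega\in[-\theta,\theta]:|F(\mathrm i\omega)|\ge\gamma\}$$

omits a subset of this interval of measure less than $\theta/4$. In particular, every point of $[-\theta,\theta]$ is a difference of two points of $E$.

*A product distinguishes the words.* A *test* consists of at most four frequencies $\omega_a\in[-\theta,\theta]$ and signs with $|\sum_a\pm\omega_a|\le\theta'$. Its value on $x$ is the product of the numbers $\hat f_x(\mathrm i\omega_a)$, conjugated where the sign is negative. We claim that the values of some test on $x$ and $y$ differ by more than $\gamma^6=e^{-T}$.

Suppose not. The test $\omega-\omega$ shows that both transforms have modulus at least $\gamma/3$ on $E$. Put $\rho(\omega)=\hat f_y(\mathrm i\omega)/\hat f_x(\mathrm i\omega)$ and $\epsilon=81\gamma^2$. Then $||\rho|-1|\le\epsilon$ on $E$. For every test with frequencies in $E$, the sum $\sum_a\pm\arg\rho(\omega_a)$ is within $2\epsilon$ of $2\pi\mathbb Z$.

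Fix $\omega\in E$. For $0\le j\le n$, write $j\omega/n=\alpha_j-\beta_j$ with $\alpha_j,\beta_j\in E$. Since $|\omega|/n\le\theta'$, two consecutive differences form a four-factor test. Add these $n$ tests and the test $\omega-\alpha_n+\beta_n$. This puts $\arg\rho(\omega)$ within $2(n+1)\epsilon$ of $2\pi\mathbb Z$. Therefore

$$\gamma\le|F(\mathrm i\omega)|\le e^L(2n+3)\epsilon<\gamma,$$

a contradiction.

*The product is a combination of anchored statistics.* Fourier inversion gives, for any real $\lambda$,

$$\chi(\xi)=\int_{\mathbb R}\psi_\lambda(\nu)e^{-(\lambda+\mathrm i\nu)\xi}\,d\nu,\qquad\psi_\lambda(\nu)=\frac{e^{T(\lambda+\mathrm i\nu)^2/2}}{2\pi}\int_{-T}^Te^{(\lambda+\mathrm i\nu)\xi}\,d\xi .$$

For $|\lambda|\le4$ we have $|\psi_\lambda(\nu)|\le(T/\pi)e^{12T-T\nu^2/2}$. Thus $|\psi_\lambda|$ has integral at most $e^{13T}$, of which at most $e^{-47T}$ comes from $|\nu|>11$.

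Expand the distinguishing test, with $b\le4$ factors, as a sum over root positions $i_1,\dots,i_b$. Split the sum according to the first index $a_*$ at which $i_a$ is maximal. Represent the mask of that factor with $\lambda_{a_*}=b$, and all other masks with $\lambda_a=-1$. Put $\eta_a=\theta'(\lambda_a+\mathrm i\nu_a)\pm\mathrm i\omega_a$. The exponential weight becomes

$$e^{-\zeta'(i_{a_*}-d)}\prod_{a\ne a_*}e^{\eta_a(i_{a_*}-i_a)},\qquad\zeta'=\sum_a\eta_a,\qquad\operatorname{Re}\zeta'=\theta'.$$

Only terms with $i_{a_*}\ge d$ differ between $x$ and $y$. For every choice of the $\nu_a$, the difference of the weighted sums is therefore at most $2n^Q\le e^L$ in modulus. The region where some $|\nu_a|>11$ contributes at most $16e^{L-8T}\le e^{-T}/2$ in total. So some choice of $a_*$ and of $|\nu_a|\le11$ gives a difference of modulus at least $e^{-54T}$.

For this choice, $|\operatorname{Im}\zeta'|\le45\theta'$. For $a\ne a_*$, the number $-\eta_a$ has real part $\theta'$ and modulus at most $2\theta$, so it lies in $\Omega$. Attach the other roots to the root of factor $a_*$ by edges with parameters $-\eta_a$. Use the relation $<$ when $a<a_*$, and $\le$ otherwise. The resulting tree is the required witness. $\square$

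*Proof of Proposition 4.1.* The polynomial $P(z)=\sum_i(x_i-y_i)z^{i-d}$ has $|P(0)|=1$ and is bounded by $n$ on the unit disc. The mean of $\log|P|$ on $|z|=e^{-\theta_0}$ is nonnegative. Hence $|P|\ge n^{-\pi/\theta_0}$ somewhere on the arc $|\arg z|\le\theta_0$. The one-node tree is thus a $(\theta_0,L_0)$-witness, with $L_0=4\theta_0^{-1}\log n\ge\log(2n^Q)$.

At most $J$ applications of Lemma 4.2 produce a $(\theta,L)$-witness of order at most $Q$, with $\theta\le\min(\theta_0,1/n)$ and $L\le(324A)^JL_0$. Its point $\zeta$ belongs to $\Omega$, and

$$\Big|\sum_i(f_x(i)-f_y(i))e^{-\zeta i}\Big|\ge e^{-L-1}.$$

Group the placements by the relative order of their nodes, including ties. There are at most $Q^Q$ groups. With $i_0=0$, each group contributes a sum

$$\sum_{i_1<\dots<i_b}\ \prod_{a=1}^bx_{i_a}z_a^{\,i_a-i_{a-1}},\qquad b\le Q,$$

where $z_a=e^{-\xi_a}$ and $\xi_a$ is a sum of at most $Q$ points of $\Omega$. Convexity gives $|\xi_a|^2\le p\operatorname{Re}\xi_a$. Moreover $|1-z_a|\le|\xi_a|$, and

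$$\operatorname{Re}(1-z_a)\ge\operatorname{Re}\xi_a-\tfrac12|\xi_a|^2\ge\tfrac12\operatorname{Re}\xi_a .$$

So $|1-z_a|^2\le2p\operatorname{Re}(1-z_a)$, which means that $z_a=q+pw_a$ with $|w_a|\le1$. Counting the survivors between consecutive selected relays gives, with $k_0=0$,

$$\sum_{k_1<\dots<k_b}\Big(\prod_aw_a^{k_a-k_{a-1}-1}\Big)\mathbb E\prod_aR^x(k_a)=p^b\sum_{i_1<\dots<i_b}\prod_ax_{i_a}z_a^{\,i_a-i_{a-1}-1}.$$

Hence some moment on at most $Q$ hops differs by at least $e^{-L-1}(p/(Qn))^Q$. Both $Q$ and $L$ are bounded by absolute powers of $2p^{-1}\log n$. $\square$

## 5 Separation survives superposition

**Theorem 5.1** (Transfer). *There is an absolute constant $B_0$ with the following property. Let $0<p<1$ and $m\ge1$. Suppose any two distinct words in $\{0,\dots,h\}^n$ are $m$-separated. If $B$ is an integer with*

$$B\ge\max\{B_0,\ r,\ hm,\ \log n,\ 1/(pq)\},$$

*then any two distinct populations of $r$ such words are $B^{93}$-separated.*

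The proof occupies this section. All numerical inequalities assume that $B_0$ is sufficiently large, and all implied constants are absolute.

### 5.1 Common legs and short legs

Cancel the words common to the two populations. This leaves multisets $\mathcal U,\mathcal V$ of a common size $r'\in[r]$ with no word in common. It suffices to find $I$ such that

$$|I|\le B^{90},\qquad\|G^I_{\mathcal U}-G^I_{\mathcal V}\|\ge e^{-B^{92}}.\tag{3}$$

Indeed, restoring the common words multiplies the difference by a polynomial of norm $1$. By Lemma 2.3, the norm decreases by a factor of at most $2^{rh|I|}\le e^{B^{92}}$.

Let $\ell$ be the deepest position occupied in a word of $\mathcal U$ or $\mathcal V$.

**Lemma 5.2** (Short legs). *If $\ell\le B^{90}$, then (3) holds with $I=[\ell]$.*

*Proof.* Among the words occupied at $\ell$, choose $u$ with least total count, say $u\in\mathcal U$. The report of $\mathcal U$ equals $u$ with probability at least $p^\ell q^{(r'-1)\ell}\ge e^{-B^{92}}$.

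For the report of $\mathcal V$ to equal $u$, some $v\in\mathcal V$ must contribute at hop $\ell$. Then $v_\ell>0$ and the first $\ell$ relays of that leg all survive. So $v\le u$ coordinatewise, and minimality gives $v=u$. This is impossible. $\square$

From now on, $B^{90}<\ell\le e^B$.

### 5.2 One count dominates at a late hop

For $b\in[h]$, let $n_b$ be the deepest position at which the count $b$ occurs in $\mathcal U$ or $\mathcal V$, with $n_b=0$ if it does not occur. Put

$$a_b(k)=\max_{x\in\mathcal U\cup\mathcal V}\mathbb P\{R^x(k)=b\},\qquad Y=B^{12}.$$

**Lemma 5.3** (Dominant count). *There are $c\in[h]$ and a real number $k_*$ such that*

$$n_c\ge\ell/2,\qquad p\ell+Y\sqrt\ell\le k_*\le pn_c+B^{13}\sqrt\ell,$$

*and the following holds on $W=\{k\in\mathbb Z:|k-k_*|\le B\sqrt\ell\}$. For each $k\in W$, the number $\alpha=a_c(k)^{1/c}$ satisfies*

$$e^{-3B^{25}}\le\alpha\le e^{-B^{20}},\qquad a_b(k)\le e^{-B^{20}}\alpha^b\quad(b\in[h],\ b\ne c).\tag{4}$$

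*Proof.* Put $\bar n_b=\max\{n_b,\ \ell-\lceil3Y\sqrt{h\ell}/p\rceil\}$ and $d_b=p(\ell-\bar n_b)/\sqrt\ell$. Consider an integer $k=p\ell+y\sqrt\ell$ with $Y\le y\le2Y$. Then

$$k-p\bar n_b=(y+d_b)\sqrt\ell\le B^{13}\sqrt\ell,\qquad\ell-\bar n_b\le B^{14}\sqrt\ell .$$

Taylor expansion of the binary relative entropy gives

$$E_b:=\bar n_b\,\mathrm{KL}(k/\bar n_b\,\|\,p)=\frac{(y+d_b)^2}{2pq}+O(B^{41}/\sqrt\ell),$$

and the error is at most $1$. A leg can report $b$ at hop $k$ only if at least $k$ of its first $\bar n_b$ relays survive. Chernoff's bound gives $a_b(k)\le e^{-E_b}$. If $\bar n_b=n_b$, we also have

$$a_b(k)\ge\mathbb P\{X_k=n_b\}=\frac k{n_b}\binom{n_b}kp^kq^{n_b-k}\ge(\ell+1)^{-2}e^{-E_b}.$$

In terms of the affine functions $\phi_b(y)=(y+d_b)/\sqrt b$, these bounds give

$$-\frac{\phi_b(y)^2}{2pq}-3B\le\frac{\log a_b(k)}b\le-\frac{\phi_b(y)^2}{2pq}+1,\tag{5}$$

where the left inequality assumes $\bar n_b=n_b$.

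Each $\phi_b$ is the smallest of the $h$ functions on a subinterval of $[Y,2Y]$, possibly empty. Choose $c$ whose interval has length at least $Y/h$. Let $y_*$ be its midpoint, and put $k_*=p\ell+y_*\sqrt\ell$. Some $d_b$ is zero, so $\phi_c\le2Y$ on this interval. Since $\bar n_b\ne n_b$ implies $\phi_b\ge3Y$, we have $\bar n_c=n_c$. The stated bounds on $n_c$ and $k_*$ follow.

Distinct slopes differ by at least $1/(2h^{3/2})$. For $|y-y_*|\le B\le Y/(4h)$ and $b\ne c$, we therefore have $\phi_b-\phi_c\ge Y/(8h^{5/2})$. Together with $\phi_c\ge Y/\sqrt h$, this gives

$$\phi_b^2-\phi_c^2\ge\frac{Y^2}{4h^3}\ge\frac{B^{21}}4 .$$

Substituting in (5), and using $4\le1/(pq)\le B$, proves (4). $\square$

Fix a word $u$ with $u_{n_c}=c$. By symmetry, assume $u\in\mathcal U$.

### 5.3 Comparing two legs by a change of survival probability

Put $s_2=k_*/n_c$ and $s_1=(1-1/\ell)s_2$. For $s\in\{s_1,s_2\}$, Lemma 5.3 gives

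$$\frac Y{2\sqrt\ell}\le s-p\le\frac q2,\qquad|sn_c-k_*|\le1,\qquad z_s:=\frac q{1-s}\ge e^{Y/(2\sqrt\ell)}.\tag{6}$$

These probabilities serve only in the analysis. Write $\mathbb E_s$ for expectation at survival probability $s$, and $G_{x,s}(t)=\mathbb E_s\,t^{R^x}$. The symbol $G_x$ still refers to $p$.

A *probe* is a sequence with entries in $\{1-j/(2h):0\le j\le h\}$ and support of size at most $m$. At a probe, every leg polynomial has a value in $[e^{-B},1]$, whatever the survival probability.

For $x\in\mathcal U\cup\mathcal V$ and a probe $t$ supported in $[k-1]$, define

$$A^s_{x,k}(t)=\mathbb E_s\big[z_s^{X_k-n_c}\,[R^x(k)=c]\,t^{R^x}\big].$$

The event $R^x(k)=c$ forces $X_k\le n_c$, so this number lies in $[0,1]$. A survival pattern ending at $X_k=i$ has probability $s^k(1-s)^{i-k}$. Comparing this with its probability at $p$ gives

$$A^s_{x,k}(t)=\lambda_s(k)\,\mathbb E_p\big[[R^x(k)=c]\,t^{R^x}\big],\qquad\lambda_s(k)=(s/p)^kz_s^{\,k-n_c}.\tag{7}$$

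Taking $t=\mathbf 1$ shows that $\lambda_s(k)a_c(k)\le1$. For $v\in\mathcal V$, put

$$N^s_{v,k}(t)=A^s_{u,k}(t)G_v(t)-A^s_{v,k}(t)G_u(t).$$

**Lemma 5.4** (Distinct legs respond differently). *For each $v\in\mathcal V$ there are $s\in\{s_1,s_2\}$, $k\in W$ and a probe $t$ supported in $[k-1]$ with $|N^s_{v,k}(t)|>e^{-B^2}$.*

*Proof.* Suppose not. Write $a\approx b$ when $|a-b|\le e^{O(B)-B^2}$, and put $f(t)=G_u(t)/G_v(t)$. We show that $f\approx1$ at every probe.

Let $K_0=\lceil p\ell+B\sqrt\ell\rceil$ and $K=K_0+B^2$. Then $K\le\ell$ and $K<\min W$. At survival probability $p$, a leg is heard beyond hop $K_0$ with probability at most $e^{-2B^2}$, by Hoeffding's inequality [18]. If $t^\circ$ denotes $t$ with its entries beyond $K_0$ reset to $1$, then

$$f(t)\approx f(t^\circ)\quad\text{for every probe }t.\tag{8}$$

*Summing over the late hop.* Fix $s\in\{s_1,s_2\}$, $x\in\{u,v\}$ and a probe $t$ supported in $[K]$. Let $S_i$ count the survivors strictly before relay $i$. Then

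$$\sum_{k\in W}A^s_{x,k}(t)=\sum_{i:\,x_i=c}z_s^{\,i-n_c}\,\mathbb E_s\big[[i\text{ survives}]\,[1+S_i\in W]\,t^{R^x}\big].$$

If $i\le n_c-\sqrt\ell$, then $z_s^{\,i-n_c}\le e^{-Y/2}$ by (6). For the remaining $i$, the mean of $1+S_i$ is within $2\sqrt\ell$ of $k_*$. Thus $1+S_i\in W$ except with probability at most $2e^{-2(B-2)^2}$. On that event $S_i\ge K$, so $t^{R^x}$ is determined by the relays before $i$. Relay $i$ is independent of those relays. It follows that

$$\sum_{k\in W}A^s_{x,k}(t)\approx C_xG_{x,s}(t),\qquad C_x=s\sum_{i:\,x_i=c}z_s^{\,i-n_c}.$$

Summing the assumed bounds on $N^s_{v,k}$ now gives

$$C_uG_{u,s}(t)G_v(t)\approx C_vG_{v,s}(t)G_u(t).$$

At $t=\mathbf 1$ this says $C_u\approx C_v$. The choice of $u$ gives $C_u\ge s\ge1/B$. Dividing, we obtain

$$G_{u,s}(t)\approx f(t)\,G_{v,s}(t)\quad\text{for $s\in\{s_1,s_2\}$ and probes $t$ supported in $[K]$.}\tag{9}$$

*Spreading the probe.* Survival at $s_1$ is survival at $s_2$ followed by independent retention with probability $1-1/\ell$. Let $\sigma_1<\sigma_2<\cdots$ be the successes in an infinite sequence of these retention trials. Define a random probe $t'$ by $t'_{\sigma_j}=t_j$, with all other entries equal to $1$. Then

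$$G_{x,s_1}(t)=\mathbb E\,G_{x,s_2}(t').$$

Let $t$ be supported in $[K_0]$. The support of $t'$ leaves $[K]$ only if more than $B^2$ of the first $K$ trials fail. This has probability at most $1/(B^2)!$. Applying (9) at both probabilities, and then (8), gives

$$f(t)\,\mathbb E\,G_{v,s_2}(t')\approx G_{u,s_1}(t)=\mathbb E\,G_{u,s_2}(t')\approx\mathbb E\big[f((t')^\circ)\,G_{v,s_2}(t')\big].\tag{10}$$

Define a Markov chain on the finitely many probes supported in $[K_0]$. From $t$, draw $t'$ with its law reweighted in proportion to $G_{v,s_2}(t')$, and move to $(t')^\circ$. By (10), the expected change of $f$ in one step is $\approx0$, uniformly in $t$.

Until the chain reaches $\mathbf 1$, the least index of its support never decreases. That index increases, or the chain reaches $\mathbf 1$, whenever the first retention trial fails. After reweighting, this has probability at least $e^{-B}/\ell\ge e^{-2B}$. The expected time to reach $\mathbf 1$ is therefore at most $K_0e^{2B}\le e^{3B}$. Summing the one-step changes up to this time gives $f(t)\approx f(\mathbf 1)=1$. By (8), the same holds at every probe.

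*The contradiction.* Lagrange interpolation at the $h+1$ probe values bounds the norm of a univariate polynomial of degree at most $h$ by $(8h)^h/h!\le e^{4h}$ times its largest absolute value there. Apply this in each variable to a marginal that $m$-separates $u$ from $v$. We obtain a probe with

$$|f(t)-1|\ge|G_u(t)-G_v(t)|\ge e^{-m-4hm}\ge e^{-5B}.$$

This contradicts $f(t)\approx1$. $\square$

### 5.4 One hop works for all legs

The hop in Lemma 5.4 may depend on $v$. We remove this dependence by sliding it together with the later part of its probe.

**Lemma 5.5** (A common hop). *There is $k\in W$ with the following property. For every $v\in\mathcal V$, some $s\in\{s_1,s_2\}$ and some probe $t_v$ supported in $[k-1]$ satisfy $|N^s_{v,k}(t_v)|\ge e^{-B^{18}}$.*

*Proof.* Put $D=B^{17}$. Fix $4Dr$ integers in $W$, called *nodes*, with spacing at least $\Delta=B\sqrt\ell/(4Dr)$. It suffices to show that each $v$ lacks a suitable pair $(s,t_v)$ at fewer than $4D$ nodes.

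Take $s,k,t$ from Lemma 5.4. List $0$, the support of $t$, and $k$ in increasing order. Two consecutive entries $j$ and $j+g$ have $g\ge k/(m+1)\ge\ell/(2B^2)$. For an integer $|y|\le2B\sqrt\ell$, let $t^{(y)}$ be obtained by translating by $y$ the part of the support of $t$ at or beyond $j+g$. This is a probe supported in $[k+y-1]$. Put

$$\Psi(y)=N^s_{v,k+y}(t^{(y)}),\qquad\text{so that }|\Psi(0)|>e^{-B^2}.$$

Each of the four factors in $\Psi(y)$ has the form $\mathbb E_{s'}[FH]$ with $s'\in\{p,s\}$. Here $F\in[0,1]$ is a function of $X_1,\dots,X_j$, and $H\in[0,1]$ is a function of $X_{j+g+y},X_{j+g+y+1},\dots$. Neither function depends on $y$. The increments of $X$ are independent and identically distributed. So the conditional mean $\bar H(i)$ of $H$ given $X_{j+g+y}=i$ does not depend on $y$ either. It has a constant value $H_\infty$ for $i>\ell$.

Conditioning on the number $d$ of relays strictly between $X_j$ and $X_{j+g+y}$ expresses the factor as

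$$H_\infty\mathbb E_{s'}F+\sum_{\ell/(4B^2)\le d<\ell}\beta_d\,\mathbb P\{\mathrm{Bin}(d,s')=g-1+y\},$$

where $\beta_d=s'\,\mathbb E_{s'}[F\cdot(\bar H(X_j+d+1)-H_\infty)]\in[-1,1]$. Smaller values of $d$ do not contribute, because $g-1+y\ge\ell/(4B^2)$. Next,

$$\mathbb P\{\mathrm{Bin}(d,s')=g-1+y\}=\frac1{2\pi}\int_{-\pi}^{\pi}(1-s'+s'e^{\mathrm i\theta})^de^{-\mathrm i\theta(g-1)}e^{-\mathrm i\theta y}\,d\theta .$$

Since $s'(1-s')\ge1/(2B)$, the first factor of the integrand has modulus at most

$$e^{-2ds'(1-s')\theta^2/\pi^2}\le e^{-\ell\theta^2/B^4}.$$

Replace $e^{-\mathrm i\theta y}$ by its Taylor polynomial of degree $2D-1$. Using $\xi^De^{-\xi}\le D!$, the error is at most

$$\sup_\theta\frac{(\theta y)^{2D}}{(2D)!}e^{-\ell\theta^2/B^4}\le\frac{D!}{(2D)!}(4B^6)^D\le\Big(\frac{4B^6}D\Big)^D .$$

Each factor is thus within $B^{-10D}$ of a polynomial in $y$ of degree less than $2D$. Consequently $\Psi$ is within $B^{-9D}$ of a polynomial of degree less than $4D$.

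Suppose $|\Psi(y)|\le B^{-9D}$ for $4D$ values of $y$ such that $k+y$ is a node. Put $d'=4D-1$. The Lagrange weights for evaluation at $0$ have total absolute value at most

$$\sum_{a=0}^{d'}\frac{(2B\sqrt\ell)^{d'}}{\Delta^{d'}a!\,(d'-a)!}=\frac{(16Dr)^{d'}}{d'!}\le(15r)^{d'}\le B^{8D}.$$

This gives $|\Psi(0)|\le3B^{-D}<e^{-B^2}$, a contradiction. Since $B^{-9D}\ge e^{-B^{18}}$, the lemma follows. $\square$

### 5.5 Eliminating the late variable

*Proof of Theorem 5.1.* It remains to prove (3) when $\ell>B^{90}$. Take $k$ and the probes $t_v$ from Lemma 5.5. Let $I_0\subseteq[k-1]$ be the union of their supports, so $|I_0|\le rm$. Regard $G_x$ and

$$A_x(t)=a_c(k)^{-1}\,\mathbb E_p\big[[R^x(k)=c]\,t^{R^x}\big]$$

as polynomials in the variables indexed by $I_0$. Both have norm at most $1$. By (7), the inequality $\lambda_s(k)a_c(k)\le1$, and evaluation at $t_v$,

$$\|A_uG_v-A_vG_u\|\ge e^{-B^{18}}\qquad(v\in\mathcal V).$$

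The partial degrees of the product of these polynomials sum to at most $2r^2hm\le2B^3$. Lemma 2.3 gives

$$\Big\|\prod_{v\in\mathcal V}(A_uG_v-A_vG_u)\Big\|\ge e^{-2B^{19}}.\tag{11}$$

Introduce a new variable $w$ and write

$$\Phi=\prod_{x\in\mathcal U}(G_x+wA_x)-\prod_{x\in\mathcal V}(G_x+wA_x)=\sum_{j=0}^{r'}\Phi_jw^j.$$

Substitute $w=-G_u/A_u$ and clear denominators. The first product vanishes because $u\in\mathcal U$. Hence

$$\sum_j\Phi_j(-G_u)^jA_u^{r'-j}=-\prod_{v\in\mathcal V}(A_uG_v-A_vG_u).$$

The left side has norm at most $\|\Phi\|$. By (11), $\|\Phi\|\ge e^{-2B^{19}}$.

Finally, put $I=I_0\cup\{k\}$ and substitute $t_k=y/\alpha$, with $\alpha$ as in (4). Then $G_x^I$ becomes

$$\sum_{b=0}^hy^b\alpha^{-b}\,\mathbb E_p\big[[R^x(k)=b]\,t^{R^x}\big]=G_x+y^cA_x+E_x,$$

where

$$\|E_x\|\le\sum_{b\ge1}a_b(k)+\sum_{b\ne0,c}\alpha^{-b}a_b(k)\le2he^{-B^{20}}.$$

After this substitution, $G^I_{\mathcal U}-G^I_{\mathcal V}$ differs from $\Phi|_{w=y^c}$ by at most $4rh3^re^{-B^{20}}\le\frac12e^{-2B^{19}}$ in norm. The substitution multiplies norms by at most $\alpha^{-rh}\le e^{3B^{27}}$. Therefore

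$$\|G^I_{\mathcal U}-G^I_{\mathcal V}\|\ge\tfrac12e^{-2B^{19}-3B^{27}}\ge e^{-B^{28}},\qquad|I|\le B^2+1 .$$

This proves (3). $\square$

## 6 Round complexity

**Theorem 6.1** (Recovery from superimposed traces). *There is an absolute constant $C$ with the following property. Let $n\ge3$ and $r,h\ge1$ be known integers, let $0<p<1$ be known, and let $0<\delta<1$. Some estimator recovers every multiset of $r$ words in $\{0,\dots,h\}^n$, with probability at least $1-\delta$, from*

$$\left\lceil\exp\!\left(\Big(\frac{rh\log n}{pq}\Big)^{C}\right)\log\frac2\delta\right\rceil$$

*independent plain reports.*

*Proof.* Since $rh\log n/(pq)\ge4$, constant factors can be absorbed in its powers. Proposition 4.1 and Theorem 5.1 show that any two distinct populations are $M$-separated, where

$$\max\{r,h,\log n\}\le M\le(rh\log n/(pq))^{O(1)}.$$

For each pair of distinct populations, choose an event whose probabilities under the two report laws differ by at least $e^{-M}/2$. There are at most $(h+1)^{2rn}$ chosen events. By Hoeffding's inequality, all their empirical frequencies are accurate to within $e^{-M}/5$, with probability at least $1-\delta$, once

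$$N\ge13e^{2M}\big(2rn\log(h+1)+\log(2/\delta)\big).$$

Return a population that predicts all these frequencies to within $e^{-M}/5$, or a fixed population if none does. On the accuracy event, the true population qualifies and no other does. The displayed budget is at most $e^{O(M)}\log(2/\delta)$. $\square$

**Corollary 6.2** (Fixed survival probability). *Fix $0<p<1$, and let $r,h\le(\log n)^{O(1)}$. The least number $N^*$ of rounds that recovers every such population with probability at least $2/3$ satisfies*

$$n^{\Omega(\log\log n)}\le N^*\le\exp\big((\log n)^{O(1)}\big).$$

*In particular, this holds for an interior path sensor with bounded counts.*

*Proof.* The upper bound is Theorem 6.1. The lower bound is imported. At fixed $p$, recovering a binary word of length $n$ needs $n^{\Omega(\log\log n)}$ deletion traces [5, Theorem 1.1]. As observed in [1, Corollary 5.8], a trace simulates a report when all other legs are empty. $\square$

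The exponent in Theorem 6.1 cannot be made subpolynomial in $rh$.

**Proposition 6.3** (Many legs and large counts). *Fix $0<p<1$. For every sufficiently large integer $k$, put $h=k^3$ and $r=h+\lceil h^6/(pq)\rceil$. Recovering $r$ legs of length one with counts at most $h$, with probability at least $2/3$, needs at least $e^k=\exp(\Omega_p((rh)^{1/21}))$ rounds.*

*Proof.* For large $k$ we have $(h^{k+1}+1)^k<2^h$. Hence two distinct subsets of $[h]$ have the same power sums in degrees $1,\dots,k$. Form a population from each subset by giving every element its own leg and padding with empty legs to reach $h$ legs. Add $r-h$ legs of count one to both.

The contributions of the two subsets lie in $[0,h^2]$ and have equal moments through order $k$. Their characteristic functions therefore differ by at most $2/(k+1)!$ for $|\theta|\le h^{-2}$. For $h^{-2}\le|\theta|\le\pi$, the characteristic function of the added legs has modulus at most $e^{-2h^2/\pi^2}$.

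By Fourier inversion, corresponding point probabilities of the two reports differ by at most $1/k!$. Their total-variation distance is at most $(r+h^2+1)/k!\le e^{-k}/3$ for large $k$. A test that succeeds with probability $2/3$ on both populations needs at least $e^k$ rounds. $\square$

## 7 Open problems

**Problem 7.1** (Running time and exponent). For fixed $p$, $r$ and $h$, can the legs be recovered in quasi-polynomial time, as one binary leg can at rational $p$ [4]? Is the optimal power of $\log n$ in the exponent the same for two legs as for one?

**Problem 7.2** (Large counts on two legs). Proposition 6.3 lets $r$ grow with $h$. For $r=2$ and fixed $p$, do $h^{O(1)}\exp((\log n)^{O(1)})$ rounds suffice?

**Problem 7.3** (The exact moment order). Determine the growth of $j(r)$ between the bounds of Theorem 3.2. Prouhet–Tarry–Escott solutions whose size is linear in their degree would make it linear.

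**Problem 7.4** (Branching below the root). Our argument uses the independence of legs that meet only at the sensor. Does a quasi-polynomial bound hold at fixed $p$ for occupied cores with boundedly many leaves and bounded counts? This would include the corresponding cases of [1, Conjecture 6.2].
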